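# Distribution-free Control of the Familywise Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent test statistics that share an unknown null distribution. We ask how strong the signals must be to be found by a procedure that controls the familywise error rate over a nonparametric class of null distributions. In the normal means model with $m$ signals, the critical strength is $\sqrt{2\log n}$ when the null is known. We show that it is $\sqrt{2\log(nm)}$ when the null is only known to be log-concave, and $\sqrt{2\log n}+\sqrt{2\log m}$ when it is only known to be unimodal. When it is only known to be symmetric, no strength suffices: the best limiting power at level $q<1/4$ is $4q$. In the log-concave case we find the optimal power up to $o(1)$, for arbitrary positive means and a wide class of light-tailed base distributions. The method that attains it is based on the gaps between order statistics.

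## 1 Introduction

When many hypotheses are tested at once, each decision depends on the far tail of the null distribution, which is the part that the analyst knows least well. One would therefore like procedures whose guarantees rest only on a qualitative property of that distribution.

For the false discovery rate (FDR), this can come at no first-order cost. Arias-Castro and Chen (2017) proved that, in sparse location models, the procedure of Barber and Candès (2015) (BC) succeeds at the same signal strength as that of Benjamini and Hochberg (1995) (BH). The former uses only the symmetry of the null distribution, while the latter needs all of it. The same paper records the boundary for the familywise error rate (FWER) when the null is known. What is the distribution-free boundary for the FWER? We have not found this question in the literature.

We answer it for symmetric, unimodal and log-concave nulls. Each of the three assumptions carries a cost, and the three costs differ. Our impossibility results cover all procedures, including randomized ones. The procedures that match them are valid in finite samples and are given neither the base distribution nor the signal strength.

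### 1.1 The power of a distribution-free procedure

Let $X_1,\dots,X_n$ be independent statistics and let $\mathcal F\subset[n]$ index the false nulls. For a procedure with rejection set $\mathcal R$, define
$$\mathrm{FWER}=\mathbb P(\mathcal R\not\subset\mathcal F),\qquad \mathrm{FDR}=\mathbb E\frac{|\mathcal R\setminus\mathcal F|}{|\mathcal R|},\qquad \mathrm{power}=\mathbb E\frac{|\mathcal R\cap\mathcal F|}{|\mathcal F|},$$
with $0/0=0$.

Fix a class of distributions $\mathcal C$ and an integer $1\le\bar m\le n/2$. A *configuration* is a joint distribution with $|\mathcal F|\le\bar m$ in which the true nulls share a distribution from $\mathcal C$. The other statistics have arbitrary distributions, as in the guarantees for BH and BC. A procedure is *valid on $\mathcal C$* if the error rate under consideration is at most $q\in(0,1)$ in every configuration. We consider three classes:

- $\mathcal S$, the densities that are symmetric about $0$;
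- $\mathcal U$, the densities that are nondecreasing on $(-\infty,0)$ and nonincreasing on $[0,\infty)$;
- $\mathcal L$, the log-concave densities, with no constraint on location or scale.

Given a model for the data, $\mathrm{pow}^*(\mathcal C)$ denotes the supremum of the power, in that model, of the procedures that are valid on $\mathcal C$. The *lottery*, which rejects everything with probability $q$, is always valid. A limiting power of $q$ therefore means that the data are of no help.

### 1.2 The normal model and the cost of an unknown null

Let each null be false with probability $m/n$, where $m=n^{1-\beta}$ and $0<\beta<1$. Let $X_i$ be $\mathcal N(0,1)$ under the null and $\mathcal N(\mu,1)$ otherwise, and take $\bar m=\lfloor n/2\rfloor$. The next two statements follow from the general results of Sections 2–4.

**Corollary 1.** *Let $\mu=\sqrt{2r\log n}$ and control the FWER at a fixed level $q$. For each class below, $\mathrm{pow}^*$ tends to $1$ if $r$ is above the boundary and to $q$ if $r$ is below it.*

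| Null distribution | Boundary for $r$ | Corresponding $\mu$ |
|---|---|---|
| known | $1$ | $\sqrt{2\log n}$ |
| symmetric and unimodal | $1$ | $\sqrt{2\log n}$ |
| log-concave | $2-\beta$ | $\sqrt{2\log(nm)}$ |
| unimodal | $(1+\sqrt{1-\beta})^2$ | $\sqrt{2\log n}+\sqrt{2\log m}$ |

*Under symmetry alone, $\mathrm{pow}^*(\mathcal S)\to\min(1,4q)$ for every $r>1$.*

The first line is classical. The last is the boundary for exact support recovery (Ji and Jin, 2012; Gao and Stoev, 2020). Thus, under unimodality, beating the lottery requires signals strong enough to be separated from the nulls without a single error.

In the log-concave case we can describe the transition itself. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Let $\mu=\sqrt{2\log(nm)}+z$ with $z$ fixed, and control the FWER at a fixed level $q$. Then*
$$\mathrm{pow}^*(\mathcal L)\to q+(1-q)\,\Phi\big((2-\beta)z\big).$$

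Here, having *more* signals makes each one harder to certify. The reason is as follows. On a log scale, the histogram of the data consists of two parabolas that meet in a valley at $x_0=\mu/2+\log(n/m)/\mu$. A log-concave null can follow the first parabola to its top and then descend along the straight line through the valley. It accounts for half of the data and fits under the histogram. It also places about $ne^{-\mu x_0/2}=\sqrt{nm}\,e^{-\mu^2/4}$ true nulls among the signals.

The same phenomenon affects the FDR at stringent levels. At $q=n^{-\kappa}$ with $0<\kappa<1-\beta$, the boundary for a known null is $r=\beta+\kappa$ (Rabinovich et al., 2020, for threshold procedures). On $\mathcal L$ it becomes $r=\beta+2\kappa$.

### 1.3 Multiple testing with an unknown null

Abraham, Castillo and Roquain (2024) refined the boundary of Arias-Castro and Chen to the additive constant, for a known null. Estimating the null was proposed by Efron (2004).

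The closest theory is that of Roquain and Verzelen (2022), who determine when BH can be mimicked if the null is known up to location and scale. Our notion of validity follows theirs. So does the device of splitting one mixture in two ways to prove an impossibility result. Arias-Castro and Jiang (2021) estimate the largest symmetric, monotone or log-concave component of a density, and we use their monotone component in one proof. Under symmetry, Janson and Su (2016) control the $k$-FWER, and Xiang et al. (2026) estimate a bound on the local FDR. None of these works gives an FWER boundary over a nonparametric class.

Our main procedure draws on two older ideas. One is the gap ratio of Dixon (1950). The other is the extrapolation of a tail under an increasing hazard rate, which Hanson and Koopmans (1964) used to obtain tolerance limits from uncontaminated samples.

### 1.4 Content

Section 2 introduces the model and bounds the power of all procedures that are valid on $\mathcal L$. Section 3 presents the gap method, which matches that bound. Section 4 treats symmetric and unimodal nulls. Section 5 contains the proofs.

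## 2 The log-concave AGG model

### 2.1 The model

Let $\psi$ be an even log-concave density with survival function $\Psi$. As in Arias-Castro and Chen (2017), we assume that $\Psi$ is asymptotically generalized Gaussian (AGG):
$$x^{-\gamma}\log\Psi(x)\to-1/\gamma\quad\text{as }x\to\infty.$$
We take $\gamma>1$, which includes the normal distribution and excludes the double-exponential.

Each null is false independently with probability $\varepsilon=m/n$. We observe $X_i=\mu_i+Z_i$, where the $Z_i$ are IID with density $\psi$ and $\mu_i=0$ for a true null. The other means are drawn independently from an arbitrary distribution on $(0,\infty)$, which may depend on $n$. Write $h$ and $H$ for the density and survival function of a non-null statistic. The data are then IID with density
$$g=(1-\varepsilon)\psi+\varepsilon h.$$
In all asymptotic statements we assume that
$$m=n^{1-\beta+o(1)},\qquad \bar m=n^{1-\alpha+o(1)},\qquad 0\le\alpha<\beta<1,\qquad \log(1/q)=O(\log n).\tag{1}$$
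Taking $\alpha>0$ amounts to telling the procedure that the signals are sparse. By *equal means* we refer to the case where all nonzero means equal some $\mu\sim(\gamma r\log n)^{1/\gamma}$, with $r>0$ fixed.

### 2.2 The critical threshold

The two error rates are treated together by setting
$$k=q\ \text{ for the FWER},\qquad k=qm\ \text{ for the FDR}.$$
Let $a\ge0$ solve $\Psi(a)=\bar m/n$, and define
$$L(x)=\log\frac{\bar m}{\max\{ng(x),k,1\}},\qquad s_n=\sup_{x\ge a+1}\frac{L(x)}{x-a},\qquad t_n=a+\frac{\log(\bar m/k)}{s_n}.\tag{2}$$
One may read $s_n$ as the rate of decay that the data force on a log-concave null beyond $a$. Then $t_n$ is the point where a null decaying at that rate leaves about $k$ false discoveries.

**Theorem 1.** *For either error rate, $\mathrm{pow}^*(\mathcal L)\le q+(1-q)H(t_n)+o(1)$.*

## 3 The performance of the gap method

Order the data as $X_{(1)}\ge\dots\ge X_{(n)}$ and let
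$$\lambda=2\log(8n/q),\qquad d=\lceil\bar m/\lambda+\lambda\rceil,\qquad j=\lfloor d/(e^3\lambda)\rfloor,\qquad \hat a=X_{(\bar m+d)}.$$
A *gap* is a bounded interval $(v,w)$ that contains no observation and satisfies
$$w>v\ge X_{(j)}>\hat a,\qquad D:=\frac{w-v}{w-\hat a}>\frac1j.$$
If $j=0$ or $\bar m+d>n$, there are no gaps. Define
$$\hat S(t)=1\wedge\inf_{\text{gaps }(v,w):\,w\le t}\ \frac{\lambda(\bar m+d)}{n}\,(jD)^{-(t-\hat a)/(w-\hat a)}.\tag{3}$$

The *gap method* treats the $\hat S(X_i)$ as P-values. For the FWER, it rejects when $\hat S(X_i)\le q/(2n)$. For the FDR, it applies BH at level $q/(2\lambda)$. Both versions are threshold procedures, and both are invariant under changes of location and scale.

**Theorem 2.** *For every $n$, the gap method is valid on the class of continuous distributions with a log-concave survival function. In particular, it is valid on $\mathcal L$.*

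**Theorem 3.** *For either error rate, the gap method has power at least $H(t_n)-o(1)$. Combined with the lottery, it attains*
$$\mathrm{pow}^*(\mathcal L)=q+(1-q)H(t_n)+o(1).$$

This holds for every sequence of distributions of the means. For equal means it gives an explicit boundary.

**Corollary 3.** *Assume equal means with $r>\beta$, and let $k=n^{1-b+o(1)}$ with $\beta\le b\le1$. Let $u_0\in(\beta^{1/\gamma},r^{1/\gamma})$ solve $u_0^\gamma=\beta+(r^{1/\gamma}-u_0)^\gamma$, and set*
$$E=\alpha+(u_0^\gamma-\alpha)\,\frac{r^{1/\gamma}-\alpha^{1/\gamma}}{u_0-\alpha^{1/\gamma}}.$$
*If $E>b$, the power of the gap method tends to $1$. If $E<b$, then $\mathrm{pow}^*(\mathcal L)=q+o(1)$.*

The FWER at a fixed level corresponds to $b=1$, and the FDR at level $n^{-\kappa}$ to $b=\beta+\kappa$. In the normal model,
$$E=r-\tfrac12(r-\beta)\big(1-\sqrt{\alpha/r}\big),$$
which is $(r+\beta)/2$ when $\alpha=0$. In general $E<r$ by strict convexity. The boundary therefore exceeds $r=b$ whenever $b>\beta$, even if the procedure is told that the signals are sparse.

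*Remark 1.* The logarithmic factors in (3) do not affect the limiting power, but they make the method very conservative at moderate $n$. We have not optimized them, and we make no claim about practical performance.

## 4 The performance of the window method

Symmetry and unimodality give no control over a whole tail, so here we reject within a bounded window.

Set aside the first $n_1=\lceil n/\log n\rceil$ statistics as a pilot sample, with $n$ large enough that $n_1\le n/6$. Apply to them the FDR version of the gap method, with level $1/\log n_1$ and bound $\lfloor n_1/2\rfloor$. Let $\hat\mu$ be the median of the values it selects. If there are none, or if $\hat\mu\le0$, reject nothing. Otherwise put
$$J=\lceil\log\log n\rceil,\qquad W=[(1-\eta)\hat\mu,\,(1+\eta)\hat\mu],$$
with $\eta$ specified below. Let $N(\cdot)$ count the statistics outside the pilot sample. To *reject $W$* is to reject the hypotheses outside the pilot sample with $X_i\in W$.

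### 4.1 Symmetric nulls

Take $\eta=1/(3J^2)$. If $N(-W)>0$, reject nothing. Otherwise reject $W$ with probability
$$1\wedge\frac{q}{1/4+3/n}\ \text{ for the FWER},\qquad 1\wedge e^{1-3/n}qN(W)\ \text{ for the FDR}.$$

**Theorem 4.** *Whatever the distribution of the means, $\mathrm{pow}^*(\mathcal S)$ is at most $\min(1,4q)+o(1)$ for the FWER and at most $\min(1,eqm)+o(1)$ for the FDR. The window method is valid on $\mathcal S$, and it attains these bounds for equal means with $r>1$.*

*Remark 2.* BC rejects either nothing or at least $1/q$ hypotheses. If $qm\to c<1$, any nonempty rejection set then has a false discovery proportion of at least $1-c-o_P(1)$, so the power of BC tends to $0$. Theorem 4 shows that a barrier of this kind is unavoidable, but that full power needs only $1/(eq)$ signals. Vovk (2025) finds a similar factor $e$ between IID and exchangeable data in conformal prediction.

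### 4.2 Unimodal nulls

Take $\eta=q/(3J^2)$ and divide $[0,(1-\eta)\hat\mu)$ into $J$ cells of equal length. For the class $\mathcal U$, reject $W$ if $N(I)=0$ for some cell $I$. For the class $\mathcal S\cap\mathcal U$, reject $W$ if $N(-I)=0$ for some cell $I$.

**Theorem 5.** *Consider the FWER at a fixed level $q$, with equal means. Let $r^*=(1+(1-\beta)^{1/\gamma})^\gamma$ if $\mathcal C=\mathcal U$, and $r^*=1$ if $\mathcal C=\mathcal S\cap\mathcal U$. The window method is valid on $\mathcal C$, and its power tends to $1$ if $r>r^*$. If $r<r^*$, then $\mathrm{pow}^*(\mathcal C)\to q$. When $r<1$, the latter holds for every class that contains $\psi$.*

## 5 Proofs

### 5.1 Preliminaries

Write $\omega=(\gamma\log n)^{1/\gamma}$, $s=s_n$ and $\ell=\log(\bar m/k)$. By (1), $\ell\asymp\log n$ and $a/\omega\to\alpha^{1/\gamma}$. The letters $c,C$ denote positive constants that may change from line to line.

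Let $Q=-\log\psi$, a convex function with right derivative $Q'$. The hazard rate $\psi/\Psi$ is nondecreasing, so
$$2\psi(0)\le\psi(x)/\Psi(x)\le-\log\Psi(x+1),\qquad x\ge0.$$
It follows that $Q(x)\sim x^\gamma/\gamma$, and then by convexity that $Q'(x)\sim x^{\gamma-1}$. It also follows that
$$c\,\bar m\le n\psi(a)\le C\,\bar m\log n.\tag{4}$$
We will often use the bound $h\le\psi(0)$.

**Lemma 1.** *We have $s\asymp\omega^{\gamma-1}$, so that $\log\log n\ll s\ll\log n$. There is $c_0>0$ such that, for large $n$, $Q'(a+c_0\omega)\le s$ and the supremum in (2) is attained at a point $x_n$ with*
$$a+c_0\omega\le x_n\le t_n=O(\omega).$$

*Proof.* At $x=\beta^{1/\gamma}\omega$ we have $ng(x)\le n\psi(x)+m\psi(0)=n^{1-\beta+o(1)}$. Since $k\le m$, this gives $L(x)\ge(\beta-\alpha+o(1))\log n$, and hence
$$\liminf\frac{s}{\omega^{\gamma-1}}\ge\frac{\beta-\alpha}{\gamma(\beta^{1/\gamma}-\alpha^{1/\gamma})}>\alpha^{(\gamma-1)/\gamma}.$$
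Thus $Q'(a+c_0\omega)\le(1-c_0)s$ for a small enough $c_0$ and all large $n$.

Next, $g\ge\psi/2$ and (4) give
$$L(x)\le Q(x)-Q(a)+C\le(x-a)(Q'(x)+C),\qquad x\ge a+1.$$
So $L(x)/(x-a)\le(1-c_0/2)s$ on $[a+1,a+c_0\omega]$. As $L$ is continuous and $L\le\ell$, the supremum is attained at some $x_n\ge a+c_0\omega$. Then $s\le\ell/(c_0\omega)$ and $x_n-a=L(x_n)/s\le\ell/s=t_n-a$. ∎

All our impossibility results come from hiding a second null under $g$. Call $\nu=\nu_n$ a *hidden null* for $\mathcal C$ if it is a positive multiple of a density in $\mathcal C$ and, for large $n$,
$$1-\int\nu\le\Big(1-\frac2{\log n}\Big)\frac{\bar m}n,\qquad \Delta:=\int(\nu-g)_+\le\frac1n.\tag{5}$$
The first condition holds whenever $\nu\ge(1-\varepsilon)\psi$. Put $\pi=(\nu\wedge g)/g$ and $A=\sum_{i\in\mathcal R}\pi(X_i)$.

**Lemma 2.** *Let $\nu$ be a hidden null for $\mathcal C$ and let $\mathcal R$ be valid on $\mathcal C$. In the model of Section 2, the quantity $\mathbb E[1-e^{-A}]$ (for the FWER) or $\mathbb E[A/|\mathcal R|]$ (for the FDR) is at most $(1+o(1))e^{n\Delta}q$.*

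*Proof.* Consider a second model. Each null is true independently with probability $\int\nu/(1+\Delta)$. True nulls have density proportional to $\nu$, and false nulls have density proportional to $(g-\nu)_+$. The data are then IID with density $g'=(g\vee\nu)/(1+\Delta)$.

By (5), the expected number of false nulls is at most $(1-1/\log n)\bar m$. By Chernoff's bound, their number exceeds $\bar m$ with probability at most $\exp(-c\bar m/\log^2n)=o(q)$. Conditioning on the labels shows that the error rate in the second model is at most $(1+o(1))q$.

Given the data and any randomization, the labels are independent, and the $i$-th null is true with probability $\nu(X_i)/(g\vee\nu)(X_i)=\pi(X_i)$. So the conditional FWER is at least $1-e^{-A}$, and the conditional FDR is $A/|\mathcal R|$.

Finally, $g\le(1+\Delta)g'$. Returning to the first model therefore multiplies the expectation of a nonnegative statistic by at most $e^{n\Delta}$. ∎

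**Lemma 3.** *Suppose in addition that $\psi\in\mathcal C$, that $n\Delta\to0$, and that $n(\nu\wedge g)\ge Kkh$ on a set $B=B_n$, where $K=K_n\to\infty$. Then the power of $\mathcal R$ is at most $1-(1-q)\int_Bh+o(1)$.*

*Proof.* Let $p=\varepsilon h/g$ be the posterior probability that a null is false, and put
$$T=\frac1m\sum_{i\in\mathcal R,\ X_i\in B}p(X_i).$$
Since $\mathbb E\big||\mathcal F|/m-1\big|\le m^{-1/2}$, the power is at most $\mathbb ET+1-\int_Bh+o(1)$.

Dropping the constraint $i\in\mathcal R$ bounds $T$ by a variable with mean $\int_Bh$ and variance at most $1/m$. Hence, for fixed $\theta>0$,
$$\mathbb ET\le\theta+\mathbb P(T>\theta)\int_Bh+o(1).$$
It remains to show that $\mathbb P(T>\theta)\le q+o(1)$. Note that $\pi\ge Kkp/m$ on $B$, so $A\ge KkT$.

*Case: FWER.* Lemma 2 and the inequality $1-e^{-x}\ge x/(1+x)$ give
$$\mathbb P(T>\theta)\le(1+o(1))\big(q+1/(K\theta)\big).$$

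*Case: FDR.* On the event $\{T>\theta,\ |\mathcal R|\le\sqrt Km\}$ we have $A/|\mathcal R|\ge\sqrt K\theta q$. By Lemma 2, this event has probability $o(1)$. On the event $\{|\mathcal R|>\sqrt Km,\ |\mathcal F|\le2m\}$, the false discovery proportion is at least $1-2/\sqrt K$. Since $\psi\in\mathcal C$ and $2m\le\bar m$, this event has probability at most $q+o(1)$. Lastly, $\mathbb P(|\mathcal F|>2m)\to0$. ∎

### 5.2 Proof of Theorem 1

Fix $\delta\in(0,1)$ and $M>0$. Let $s'=\ell/(t_n-\delta-a)$ and $a'=a+1/s'$. By Lemma 1, $s'\sim s$ and $(s'-s)\omega\ge c\delta s$. Define
$$\nu(x)=(1-\varepsilon)\times\begin{cases}\psi(x),&x\le a',\\ \psi(a')\,e^{-s'(x-a')},&a'<x<t_n,\\ 0,&x\ge t_n.\end{cases}$$
We have $Q'\le s'$ up to $a+c_0\omega$. So $\nu$ is log-concave, and $\nu\le(1-\varepsilon)\psi\le g$ on $(-\infty,a+c_0\omega]$.

For $a+c_0\omega<x<t_n$, (4) gives
$$n\nu(x)\le C\bar m(\log n)\,e^{-c\delta s}e^{-s(x-a)}\le\bar m\,e^{-s(x-a)}.$$
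By the definition of $s$, the right side is at most $\max\{ng(x),k,1\}$. It is larger than $k$, because $x<t_n$. Therefore $n\nu\le\max\{ng,1\}$ everywhere.

In particular, $\nu$ can exceed $g$ only on the part of the exponential piece where $n\nu\le1$. This gives $n\Delta\le1/s'\to0$. Moreover,
$$1-\int\nu\le\varepsilon+\Psi(a')\le\frac mn+\frac{\bar m}n\,e^{-2\psi(0)/s'}.$$
Since $s'=o(\log n)$ and $m/\bar m$ is polynomially small, (5) holds. So $\nu$ is a hidden null for $\mathcal L$.

Take $B=[-M,t_n-2\delta]$. By log-concavity, the minimum of $\nu$ on $B$ is at an endpoint. We have $n\nu(-M)\asymp n\gg k$. Using $\psi(a')\ge\psi(a)e^{-s'(a'-a)}$ and (4), we also have
$$n\nu(t_n-2\delta)\ge c\,\bar m\,e^{-s'(t_n-2\delta-a)}=c\,k\,e^{\delta s'}\gg k.$$
Thus $n\nu\ge Kkh$ on $B$ for some $K\to\infty$, which we may take to be at most $m$. If $\nu>g$ at some point of $B$, then $n\nu\le1$ there. This forces $k<1$, and so $ng\ge mh\ge Kkh$.

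Lemma 3 therefore applies. The means being positive, $\int_Bh\ge1-H(t_n)-2\delta\psi(0)-\Psi(M)$. We conclude by letting $\delta\to0$ and $M\to\infty$. ∎

### 5.3 Proof of Theorem 2

Let $S$ be the null survival function. For the $n_0\ge n/2$ true nulls, the variables $U_i=S(X_i)$ are IID uniform. Let $\sigma=d/(e^2n)$ and consider two events.

1. All $n_0+1$ spacings of the $U_i$ in $[0,1]$ are at most $\lambda/n$. This fails with probability at most $(n_0+1)e^{-\lambda/2}\le q/4$.
2. Fewer than $d$ of the $U_i$ are at most $\sigma$. This fails with probability at most $\binom nd\sigma^d\le e^{-d}\le q/4$.

We show that $S\le\hat S$ when both events hold. Take a gap $(v,w)$ and a point $t\ge w$ with $S(t)>0$.

The first event gives $S(v)-S(w)\le\lambda/n$, and also $S(X_{(i)})\le i\lambda/n$ for every $i$. At least $d$ of the $\bar m+d$ largest observations are true nulls, so the second event gives $S(\hat a)>\sigma\ge ej\lambda/n$. In particular, $S(v)\le S(X_{(j)})\le S(\hat a)/e$.

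The convex function $\Lambda=-\log S$ therefore satisfies $\Lambda(v)-\Lambda(\hat a)\ge1$. Hence $\Lambda(w)-\Lambda(v)\ge(w-v)/(v-\hat a)\ge D$, and
$$\lambda/n\ge S(v)-S(w)\ge(e^D-1)S(w)\ge D\,S(w).$$
So $S(w)/S(\hat a)\le1/(jD)$. Using convexity once more,
$$S(t)\le S(\hat a)\Big(\frac{S(w)}{S(\hat a)}\Big)^{(t-\hat a)/(w-\hat a)}\le\frac{\lambda(\bar m+d)}n\,(jD)^{-(t-\hat a)/(w-\hat a)}.$$
Thus $S\le\hat S$ with probability at least $1-q/2$.

On that event, the FWER version errs only if some $U_i\le q/(2n)$, which has probability at most $q/2$.

For the FDR version we follow the argument of Benjamini and Yekutieli (2001). Let $q'=q/(2\lambda)$. When $S\le\hat S$, a rejected true null has $U_i\le q'|\mathcal R|/n$. Its contribution $1/|\mathcal R|$ to the false discovery proportion is then at most $\mathbf 1\{U_i\le q'\}/\lceil nU_i/q'\rceil$. This has expectation $(q'/n)\sum_{l\le n}1/l\le q/(2n)$. Summing over $i$ completes the proof. ∎

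### 5.4 Proof of Theorem 3

By (1), $\lambda\asymp\log n$, $d=o(\bar m)$ and $j\asymp\bar m/\log^2n$. Fix $\delta\in(0,1)$.

*The order statistics.* The hazard rate of $\psi$ is bounded below on $[-1,\infty)$. So the expected number of observations above $a+\delta$ is at most $(e^{-c\delta}+o(1))\bar m$, and the expected number above $a-\delta$ is at least $(e^{c\delta}-o(1))\bar m$. As $\delta$ is arbitrary, Chebyshev's inequality gives $\hat a=a+o_P(1)$.

The expected number of observations above $x_n$ is at most $\bar me^{-c\omega}+m=o(j)$. So $\hat a<X_{(j)}\le x_n$ with probability tending to $1$.

*A gap near $x_n$.* If $\psi(y)>1/n$, then $|y|=O(\omega)$, and so $|Q'|\le\log n$ on $[y-1,y+1]$. Consequently,
$$\psi(y)\le e\psi(y')+1/n\quad\text{whenever }|y-y'|\le1/\log n.$$
The same holds for $g$, which is a mixture of shifts of $\psi$.

Let $G=\max\{ng(x_n),k,1\}=\bar me^{-s(x_n-a)}$ and $I=(x_n,x_n+1/\log n)$. The expected number of observations in $I$ is at most $4G/\log n$. By Markov's inequality, with probability tending to $1$ there are at most $G$ of them. Then $I$ contains an empty interval $(v,w)$ of length at least $1/(2G\log n)$. Since $w-\hat a=O(\omega)$,
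$$\log(jD)\ge s(x_n-a)-O(\log\log n).$$
In particular, $(v,w)$ is a gap.

*Extrapolation.* Let $t=t_n+\delta$. By Lemma 1, $t\ge w$ and $(t-a)/(x_n-a)=O(1)$. Therefore
$$\frac{t-\hat a}{w-\hat a}\,\log(jD)\ge s(t-a)-o_P(s)=\ell+\delta s-o_P(s).$$
By (3), with probability tending to $1$,
$$\hat S(t_n+\delta)\le(k/n)\,e^{-\delta s/2}.$$
As $\hat S$ is nonincreasing, the FWER version then rejects every observation above $t_n+\delta$. So does the FDR version, unless there are fewer than $2\lambda me^{-\delta s/2}=o(m)$ such observations. In both cases the power is at least $H(t_n+\delta)-o(1)\ge H(t_n)-\delta\psi(0)-o(1)$. Letting $\delta\to0$ proves the first claim.

*Adding the lottery.* Replacing $q$ by $q/\log n$ changes $L$ and $\ell$ by at most $\log\log n$. By Lemma 1, it changes $s$ by $O(\omega^{-1}\log\log n)$ and $t_n$ by $O(s^{-1}\log\log n)=o(1)$.

Now reject everything with probability $q-q/\log n$, and otherwise run the gap method at level $q/\log n$. This procedure is valid at level $q$ and has power at least $q+(1-q)H(t_n)-o(1)$. Theorem 1 gives the reverse inequality. ∎

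### 5.5 Proof of Corollaries 2 and 3

We begin with Corollary 3. Put $\rho=r^{1/\gamma}$ and $u_\alpha=\alpha^{1/\gamma}$. We have $Q(y\omega)/\log n\to|y|^\gamma$ locally uniformly. By Lemma 1, $x_n/\omega$ stays in a compact subset of $(u_\alpha,\infty)$. Hence
$$\frac{s\,\omega}{\log n}\to\sup_{u>u_\alpha}f(u),\qquad f(u)=\frac{\min\{u^\gamma,\ \beta+|u-\rho|^\gamma,\ b\}-\alpha}{u-u_\alpha},$$
and $t_n/\omega\to u_\alpha+(b-\alpha)/\sup f$. Let $f_*=(b-\alpha)/(\rho-u_\alpha)$. Then $H(t_n)=\Psi(t_n-\mu)$ tends to $1$ if $\sup f>f_*$, and to $0$ if $\sup f<f_*$.

*Case: $u_0^\gamma\ge b$.* Here $E>u_0^\gamma\ge b$. Also $f(b^{1/\gamma})>f_*$, because $b^{1/\gamma}<\rho$.

*Case: $u_0^\gamma<b$.* Here $f$ increases on $(u_\alpha,u_0]$ by convexity, and it decreases on $[u_0,\rho]$. Its value at $u_0$ is $(E-\alpha)/(\rho-u_\alpha)$. Since $b>\beta$, we have $f<f_*$ on $[\rho,\infty)$. As $f$ is continuous and vanishes at infinity, its supremum there is also below $f_*$. So $\sup f-f_*$ has the sign of $E-b$.

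Corollary 3 now follows from Theorem 3.

In Corollary 2 we have $a=O(1/n)$, $\ell=\log n+O(1)$ and, uniformly in $x$,
$$L(x)=\min\{x^2/2,\ \log(n/m)+(x-\mu)^2/2,\ \log n\}+O(1).$$
We are in the second case above with $E=b=1$, so $x_n\le\mu$ for large $n$. The first two terms of the minimum are equal at $x_0=\mu/2+\log(n/m)/\mu$, where they are smaller than the third. It follows that $s=x_0/2+O(1/\omega)$.

Since $\mu x_0=2\log n+z\mu+O(1)$ and $\mu/x_0\to2-\beta$,
$$t_n=\frac{2\log n}{x_0}+o(1)=\mu-(2-\beta)z+o(1).$$
So $H(t_n)\to\Phi((2-\beta)z)$, and Theorem 3 applies. ∎

### 5.6 Proof of Theorem 4

*Bounds on the power.* For $0<\xi\le1$, let
$$\nu(x)=(1-\varepsilon)\psi(x)+\frac\xi n\big(h(x)+h(-x)\big).$$
This is a hidden null for $\mathcal S$, with $n\Delta\le\xi$. Moreover $\nu\wedge g\ge(\xi/m)g$, so $A\ge\xi|\mathcal R|/m$.

For the FDR, Lemma 2 with $\xi=1$ gives $\mathbb P(\mathcal R\ne\emptyset)\le(1+o(1))eqm$, and this probability bounds the power.

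For the FWER, take $\xi=\log2$ and use $1-2^{-y}\ge\frac12\min(y,1)$. Lemma 2 gives $\mathbb E\min(|\mathcal R|/m,1)\le(4+o(1))q$, and this expectation bounds the power up to $o(1)$.

*Validity.* Condition on the pilot sample. Let $u\le1/2$ be the null probability of $W$, which is also that of $-W$. There are $n_0\ge n/3$ true nulls outside the pilot sample. Let $V_+$ and $V_-$ count those in $W$ and $-W$.

Since $0\le e^{-n_0x}-(1-x)^{n_0}\le1/n_0$ on $[0,1]$,
$$\mathbb P(V_-=0,\,V_+>0)=(1-u)^{n_0}-(1-2u)^{n_0}\le e^{-n_0u}-e^{-2n_0u}+\frac1{n_0}\le\frac14+\frac3n.$$
So the FWER version is valid. For the FDR version, the FDR is at most $e^{1-3/n}q$ times
$$\mathbb E[V_+\mathbf 1\{V_-=0\}]=n_0u(1-u)^{n_0-1}\le(1-1/n_0)^{n_0-1}\le e^{-1+3/n}.$$

*Power of the window method.* Apply Theorem 2 and Corollary 3, with $b=\beta$, to the pilot sample. In probability, the selected set differs from the set of pilot signals by a vanishing fraction of its size. Hence $\hat\mu=\mu+O_P(1)$. As $\eta\mu\to\infty$ and $n_1=o(n)$, rejecting $W$ recovers a fraction $1-o_P(1)$ of all the signals.

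When $r>1$, with probability tending to $1$ there is no observation in $-W$ and no true null in $W$. Then $N(W)=(1+o_P(1))m$, and the stated powers follow. ∎

### 5.7 Proof of Theorem 5 and Corollary 1

*Validity.* Condition on the pilot sample and let $P\in\mathcal U$ be the null distribution. We may assume that $P(W)>0$. Suppose that a cell $I$ is empty while $W$ contains a true null. Then, outside the pilot sample, the first true null to fall in $I\cup W$ fell in $W$. This has probability at most
$$\frac{P(W)}{P(W)+P(I)}\le\frac{|W|}{|I|}=\frac{2\eta J}{1-\eta}\le\frac qJ,$$
because the density is nonincreasing on $[0,\infty)$. Summing over the cells bounds the FWER by $q$. For $P\in\mathcal S\cap\mathcal U$ we have $P(-I)=P(I)$, and the same argument applies.

*Case: $r>r^*$.* As in Section 5.6, rejecting $W$ recovers almost all the signals. It suffices to show that $W$ is rejected with probability tending to $1$. Recall that $\rho=r^{1/\gamma}$.

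For $\mathcal U$, choose $1<u_1<u_2<\rho-(1-\beta)^{1/\gamma}$. The expected number of observations in $[u_1\omega,u_2\omega]$ is at most $n\Psi(u_1\omega)+m\Psi(\mu-u_2\omega)\to0$. The cells have length $o_P(\omega)$, so this interval contains one of them with probability tending to $1$.

For $\mathcal S\cap\mathcal U$, choose $1<u_1<\rho$. With probability tending to $1$, the half-line $(-\infty,-u_1\omega]$ is empty and contains the reflection of the last cell.

*Case: $r<r^*$.* Fix $M>0$ and let $B=[0,\mu+M]$, so that $\int_Bh\to1-\Psi(M)$. It suffices to find a hidden null $\nu\le g$ with $\inf_Bn\nu\to\infty$. We can then apply Lemma 3 and let $M\to\infty$.

If $r<1$, take $\nu=(1-\varepsilon)\psi$. This works for any class that contains $\psi$.

For $\mathcal U$, let $\nu(x)=(1-\varepsilon)\psi(x)$ for $x<0$ and $\nu(x)=\inf_{[0,x]}g$ for $x\ge0$. Then $\nu$ is unimodal about $0$ and $(1-\varepsilon)\psi\le\nu\le g$. Since $r<r^*$, there is $u\in(0,1\wedge\rho)$ with $(\rho-u)^\gamma<1-\beta$. We have
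$$ng\ge n^{1-u^\gamma+o(1)}\ \text{ on }[0,u\omega],\qquad ng\ge n^{1-\beta-(\rho-u)^\gamma+o(1)}\ \text{ on }[u\omega,\mu+M].$$
Both bounds diverge, which proves Theorem 5.

Corollary 1 collects Theorems 4 and 5 and Corollary 3, with $\gamma=2$, $\alpha=0$ and $b=1$. ∎
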